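\documentclass[11pt]{article}
\usepackage{times,parskip,amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\En}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Lp}{L_{\cD}}
\newcommand{\Le}{\widehat{L}_n}
\newcommand{\Ms}{M^{\star}}
\newcommand{\hZ}{\widehat{Z}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sech}{sech}

\title{The Limits of Norm-Based Gradient Domination\\ in Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far the dimension-free guarantees of Foster, Sekhari and Sridharan for stationary points extend to low-rank bilinear models. The setting is regression on two independent bounded feature vectors with arbitrary covariances, with a target of rank $r$ and a factorization of width $k$. The population risk has no spurious local minima, and empirical gradients and Hessians converge uniformly at rate $n^{-1/2}$. Nevertheless, for fixed $k\ge r\ge2$ we construct a distribution on which, for every amount of weight decay at once, the empirical objective has a local minimizer with excess risk $\Omega(n^{-1/4})$. A sharp gradient domination inequality gives the matching upper bound for second-order stationary points of bounded norm.

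We then identify when the optimal rate $n^{-1/2}$ returns. For rank-one targets it holds at every width. For higher ranks, up to a small power of $n$, a width of order $r\log^2 n$ is necessary and sufficient.
\end{abstract}

\section{Introduction}

Guarantees for non-convex learning are often proved in two steps. One shows that the population risk has no bad stationary points, and then that sampling cannot create any. \citet{fss} carried out both steps with constants that depend on norms alone. For generalized linear models they proved the \emph{gradient domination} inequality
\[
\Lp(w)-L^{\star}\le\mu\,\|\nabla\Lp(w)\|^{\alpha}
\]
with $\alpha=1$, where $\Lp$ is the population risk, $L^\star$ is its minimum, and $\mu$ does not depend on the dimension or on the covariance of the data. They also showed that the gradient of the empirical risk $\Le$ converges uniformly at rate $n^{-1/2}$. The resulting recipe is simple: add weight decay of order $n^{-1/2}$, find any stationary point, and obtain the optimal excess risk $n^{-1/2}$.

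They left open whether domination with $\alpha=1$, and the guarantee that comes with it, hold for other models, among them matrix factorization and blind deconvolution. We answer this for the bilinear model behind these two problems, in which a label is predicted from independent features $a,b$ by $a^\top UV^\top b$. As in their work, nothing is assumed about the spectra of the covariances. The model has saddle points, so we give the recipe the benefit of second-order stationarity. The answer depends on the rank $r$ of the target and on the number $k$ of columns of $U$ and $V$.

We prove three results.
\begin{itemize}
\item The best domination exponent is $\alpha=1/2$, even when negative curvature is counted along with the gradient (Theorem~\ref{thm:gd}). Uniform convergence therefore yields excess risk $O(n^{-1/4})$.
\item Our main result is that this loss is real (Theorem~\ref{thm:lower}). For fixed $k\ge r\ge2$, a single matrix completion instance has local minimizers with excess risk $\Omega(n^{-1/4})$ for all values of the weight decay parameter. An arbitrary local minimizer thus needs $\varepsilon^{-4}$ samples to reach excess risk $\varepsilon$, where the global minimizer needs $\varepsilon^{-2}$. A polynomial gap persists up to width $k\asymp r\log^2n$.
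\item Both restrictions in the lower bound are needed (Theorem~\ref{thm:upper}). If $r=1$, or if $k\ge Cr\log^2n$, every local minimizer over a fixed ball has excess risk $O(n^{-1/2})$.
\end{itemize}

\paragraph{Related Work}
The absence of spurious local minima in plain matrix factorization goes back to \citet{bh}. For general measurements, most results assume restricted isometry or a bounded restricted condition number $\kappa$ \citep{gjz,lzt}. \citet{zhang22} showed that, for positive semidefinite problems, a width of about $\kappa^2/4$ times the rank of the solution removes spurious minima. With weight decay, sharp thresholds and counterexamples are given by \citet{opy} and \citet{mz}, and \citet{mcrae26} goes beyond restricted isometry, with an application to rank-one measurements. In our setting $\kappa$ is unbounded. What remains available is the principle that a nearly rank-deficient second-order stationary point is nearly optimal \citep{bm,jbas,bbjn}. Bounding the smallest singular value by the average, it gives the rate $n^{-1/2}$ at width $k\asymp\sqrt n$. We reduce this width to $r\log^2n$ and show that it cannot be reduced further.

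Weight decay is a nuclear norm penalty on $UV^\top$. Such a penalty need not recover the rank of the target \citep{bach}, although it keeps the rank low under restricted isometry \citep{mcrae24}. Our lower bound rests on a quantitative form of this rank inflation. The way in which occupied columns then block a missing direction is in the spirit of the counterexamples of \citet{zhang22}. Here, however, the unpenalized population risk is benign, and it is the penalty that creates the bad minimum. Other borrowed tools are credited where they appear.

\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\op}$ for the operator norm and $\|\cdot\|_*$ for the nuclear norm. $(A;B)$ is $A$ stacked on $B$. A pair $(U,V)$ is \emph{balanced} if $U^\top U=V^\top V$, in which case $\|U\|^2=\|V\|^2=\|UV^\top\|_*$. A point is \emph{second-order stationary} if the gradient vanishes there and the Hessian is positive semidefinite. The letters $c,C$ denote positive absolute constants.

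\section{Gradient Domination for Bilinear Models}
\label{sec:gd}

\subsection{The Model}
An example is a triple $(a,b,y)\sim\cD$ with $a\in\R^{d_1}$, $b\in\R^{d_2}$ and $y\in\R$. The parameter is $w=(U,V)\in\R^{d_1\times k}\times\R^{d_2\times k}$, with $\|w\|^2=\|U\|^2+\|V\|^2$, and the loss is $(a^\top UV^\top b-y)^2$.

\begin{assumption}[Bilinear Regression]\label{ass}
(a) $\|a\|,\|b\|,|y|\le1$. (b) $a$ and $b$ are independent. (c) $\En[y\mid a,b]=a^\top\Ms b$, where $\|\Ms\|_*\le1$ and $\operatorname{rank}\Ms\le r\le k$.
\end{assumption}

This covers matrix completion under product sampling and its inductive version with side information \citep{jd}. The case $r=1$ is a real-valued, random-design form of the measurement model of blind deconvolution \citep{arr}. Taking $b\equiv1$ gives norm-bounded linear regression, so no dimension-free rate better than $n^{-1/2}$ is possible \citep[see, e.g.,][]{shamir}.

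Let $\Sigma_a=\En[aa^\top]$, $\Sigma_b=\En[bb^\top]$ and $\|E\|_{\cD}=\|\Sigma_a^{1/2}E\Sigma_b^{1/2}\|$. By independence, the excess risk is
\[
\cE(w):=\Lp(w)-L^\star=\|UV^\top-\Ms\|_{\cD}^2 .
\]
Given $n$ i.i.d.\ examples, the objective with weight decay is $\Le^\lambda(w)=\Le(w)+\lambda\|w\|^2$. Upper bounds are stated on the ball $\cW=\{w:\|w\|^2\le20\}$. A larger fixed radius would change only constants.

\subsection{The Optimal Exponent}
The gradient of $\Lp$ vanishes at $w=0$, so a domination inequality on $\cW$ has to involve the Hessian.

\begin{definition}
Let $\chi(w)=\|\nabla\Lp(w)\|+\max\{0,-\lambda_{\min}(\nabla^2\Lp(w))\}$. The risk satisfies \emph{second-order $(\alpha,\mu)$-domination} if $\cE(w)\le\mu\,\chi(w)^\alpha$ for all $w\in\cW$.
\end{definition}

This is weaker than $(\alpha,\mu)$-gradient domination, and it still fails at $\alpha=1$.

\begin{theorem}\label{thm:gd}
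Under Assumption~\ref{ass}, second-order $(\frac12,C)$-domination holds with an absolute constant $C$. Conversely, for every $k\ge1$, $\alpha>\frac12$ and $\mu>0$, some distribution satisfying Assumption~\ref{ass} with $r=1$ violates second-order $(\alpha,\mu)$-domination.
\end{theorem}

Empirical gradients and Hessians converge uniformly on $\cW$ at the rate
\[
\epsilon_n:=\frac{1+\sqrt{2\log(2/\delta)}}{\sqrt n}
\]
with probability $1-\delta$ (Lemma~\ref{lem:uc}). The argument of \citet{fss} now gives the first half of the next statement. The second half is standard and is included for comparison.

\begin{proposition}\label{prop:generic}
Under Assumption~\ref{ass}, with probability at least $1-\delta$ the following hold for all $\lambda\ge22\epsilon_n$. Every second-order stationary point $w\in\cW$ of $\Le^\lambda$ has $\cE(w)\le C\sqrt\lambda$. Every global minimizer of $\Le^\lambda$ lies in $\cW$ and has $\cE(w)\le4\lambda$.
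\end{proposition}

\section{Lower Bound: Narrow Models}
\label{sec:lower}

Theorem~\ref{thm:gd} limits a method of proof. It does not by itself produce a bad local minimum, and for $r=1$ we will see that there is none in $\cW$. From rank two on, the square root in Proposition~\ref{prop:generic} cannot be removed.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $2\le r\le k$, put $K=k\,e^{\sqrt{k/r}}$, and let $n\ge K^C$. There is a distribution satisfying Assumption~\ref{ass} for which, with probability at least $0.9$, both statements below hold.
\begin{itemize}
\item \textbf{Moderate or large weight decay.} For every $\lambda\ge\frac1{128\sqrt n}$, the function $\Le^\lambda$ has a local minimizer $w$ with $\|w\|\le1$ and
\[
\cE(w)\ge K^{-C}\,n^{-1/4}.
\]
\item \textbf{Small weight decay.} For every $0<\lambda\le\frac1{128\sqrt n}$, every global minimizer of $\Le^\lambda$ has $\cE(w)\ge c$.
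\end{itemize}
\end{theorem}

The target in the construction has a \emph{visible} block of rank $r-1$ and a \emph{hidden} entry, which is observed with probability about $n^{-1/4}$. The visible block is designed so that its best regularized fit has rank $k$. Its columns are sampled from a power law, and its row covariance is the inverse of a Cauchy matrix. The fit then occupies all $k$ columns of the model. To learn the hidden entry, one must move a row of $U$ and a row of $V$ together. The first move costs only the weight decay $\lambda$. The second disturbs predictions on the visible rows, and so meets a much larger curvature, of constant order when $\lambda\asymp n^{-1/2}$. The joint move is unprofitable as long as the signal of the hidden entry is below the geometric mean of the two costs, which is $n^{-1/4}$.

Some remarks on the statement follow.
\begin{enumerate}
\item[a)] The distribution does not depend on $\lambda$, so the bound survives any data-dependent tuning of $\lambda$.
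\item[b)] For fixed $k$ the bound matches Proposition~\ref{prop:generic} up to a constant factor.
\item[c)] If $r=n^{o(1)}$ and $k=o(r\log^2n)$, the bound is $n^{-1/4-o(1)}$. For a small enough absolute constant $c$ and large $n$, it is at least $n^{-1/3}$ whenever $r\le n^c$ and $k\le cr\log^2n$.
\end{enumerate}

\section{Optimal Rates: Rank-One Targets and Wide Models}
\label{sec:upper}

Theorem~\ref{thm:lower} says nothing about rank-one targets, or about widths beyond order $r\log^2n$. In both cases the guarantee that \citet{fss} asked for is true, although domination with $\alpha=1$ is false.

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass}, with probability at least $1-\delta$ the following holds for all $\lambda\ge22\epsilon_n$. Suppose that
\[
r=1\qquad\text{or}\qquad k>r\log_2^2\Big(2+\frac{100}{\lambda}\Big).
\]
Then every second-order stationary point $w\in\cW$ of $\Le^\lambda$ satisfies
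\begin{equation}\label{eq:oracle}
\cE(w)+\lambda\|UV^\top\|_*\le9\lambda .
\end{equation}
Moreover, every local minimizer of $\Le^\lambda$ constrained to $\cW$ lies in the interior of $\cW$, and so satisfies \eqref{eq:oracle}.
\end{theorem}

With $\lambda=22\epsilon_n$ the excess risk is $O(\sqrt{\log(2/\delta)/n})$, and the width required is $O(r\log^2n)$. Table~\ref{tab} collects the rates.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}
\hline
Rank of the target & Width & Worst-case excess risk\\ \hline\hline
$r=1$ & any & $\Theta(n^{-1/2})$\\ \hline
$r\ge2$ & fixed & $\Theta(n^{-1/4})$\\ \hline
$2\le r\le n^{o(1)}$ & $o(r\log^2n)$ & $n^{-1/4+o(1)}$\\ \hline
any & at least $Cr\log^2n$ & $\Theta(n^{-1/2})$\\ \hline
\end{tabular}
\caption{Dimension-free rates for second-order stationary points in $\cW$, with $\lambda=22\epsilon_n$ and fixed $\delta$.}
\label{tab}
\end{table}

The squared logarithm comes from the following fact about products of positive definite matrices.

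\begin{lemma}\label{lem:jordan}
Let $P,Q\in\R^{k\times k}$ be symmetric, with eigenvalues in $[\eta,\kappa\eta]$ for some $\eta>0$. If $\langle Px,Qx\rangle\le0$ for all $x$ in a subspace of codimension at most $r$, then $k\le r(1+\log_2\kappa)^2$.
\end{lemma}

At a stationary point, $P=U^\top\Sigma_aU$ and $Q=V^\top\Sigma_bV$ satisfy this sign condition, with enough slack to absorb the sampling error. A wide stationary point must therefore be nearly rank deficient, and second-order stationarity then makes it nearly optimal.

\section{Discussion}

In bilinear regression, a benign population landscape and optimal uniform convergence of two derivatives do not make stationary points statistically optimal. Weight decay is needed to suppress noise, but it can also inflate the rank of the fit by a factor of order $\log^2n$, and the model has to be wide enough to absorb this.

Our lower bound concerns the worst local minimizer, which is what a guarantee for arbitrary optimizers must control. It does not show that gradient descent from a small random initialization finds that minimizer. The upper bounds concern points of bounded norm, and we have not matched the constants on the two sides of the threshold $r\log^2n$. The other two models named by \citet{fss}, phase retrieval and linear residual networks, are not treated here.

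\appendix

\section{Preliminaries}

For matrices $M,E$ define
\[
Z(M)=\Sigma_a(\Ms-M)\Sigma_b,\qquad
\hZ(M)=\frac1n\sum_{t=1}^n(y_t-a_t^\top Mb_t)\,a_tb_t^\top,\qquad
\|E\|_n^2=\frac1n\sum_{t=1}^n(a_t^\top Eb_t)^2 .
\]
Then $\En\hZ(M)=Z(M)$ and $\En\|E\|_n^2=\|E\|_{\cD}^2$. We omit the argument of $Z$ and $\hZ$ when it is $UV^\top$. For a direction $\dot w=(\dot U,\dot V)$,
\begin{equation}\label{eq:deriv}
\nabla\Lp(w)=-2(ZV,\,Z^\top U),\qquad
\tfrac12\nabla^2\Lp(w)[\dot w,\dot w]=\|\dot UV^\top+U\dot V^\top\|_{\cD}^2-2\langle Z,\dot U\dot V^\top\rangle .
\end{equation}
The same formulas hold for $\Le$, with $\hZ$ and $\|\cdot\|_n$.

\begin{lemma}\label{lem:uc}
With probability at least $1-\delta$, all matrices $M,E$ satisfy
\[
\|\hZ(M)-Z(M)\|\le\epsilon_n(1+\|M\|),\qquad \big|\|E\|_n^2-\|E\|_{\cD}^2\big|\le\epsilon_n\|E\|^2 .
\]
On this event, every $w\in\cW$ has $\|\hZ-Z\|\le11\epsilon_n$, $\|\nabla\Le-\nabla\Lp\|\le100\epsilon_n$ and $\|\nabla^2\Le-\nabla^2\Lp\|_{\op}\le62\epsilon_n$.
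\end{lemma}
\begin{proof}
An average of $n$ i.i.d.\ vectors in a Euclidean unit ball is within $n^{-1/2}$ of its mean in expectation. By McDiarmid's inequality it is within $\epsilon_n$ with probability $1-\delta/2$. Apply this to $y\phi$ and to $\phi\phi^\top$, where $\phi=a\otimes b$. The remaining claims follow from \eqref{eq:deriv}, since on $\cW$ we have $\|UV^\top\|\le10$ and $\|\dot UV^\top+U\dot V^\top\|^2\le20\|\dot w\|^2$.
\end{proof}

The next lemma is essentially contained in \citet{gjz}. We include a proof.

\begin{lemma}\label{lem:align}
If $(A,B)$ and $(A_\star,B_\star)$ are balanced pairs of the same shape, there is an orthogonal matrix $R$ with
$\|(A-A_\star R)(B-B_\star R)^\top\|^2\le2\|AB^\top-A_\star B_\star^\top\|^2$.
\end{lemma}
\begin{proof}
Let $W=(A;B)$ and $W_\star=(A_\star;B_\star)$. Choose $R$ so that $W^\top W_\star R$ is symmetric positive semidefinite, and absorb $R$ into $W_\star$. Put $S=W+W_\star$ and $\Delta=W-W_\star=(\Delta_A;\Delta_B)$. Then $\Delta^\top S$ is symmetric, $S^\top S\succeq\Delta^\top\Delta$, and $WW^\top-W_\star W_\star^\top=\frac12(S\Delta^\top+\Delta S^\top)$. Hence
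\[
\|WW^\top-W_\star W_\star^\top\|^2=\tfrac12\langle S^\top S,\Delta^\top\Delta\rangle+\tfrac12\tr\big((\Delta^\top S)^2\big)
\ge\tfrac12\|\Delta_A^\top\Delta_A+\Delta_B^\top\Delta_B\|^2\ge2\|\Delta_A\Delta_B^\top\|^2 .
\]
Since both pairs are balanced, the left side equals $4\|AB^\top-A_\star B_\star^\top\|^2-2\|A^\top A_\star-B^\top B_\star\|^2$.
\end{proof}

\begin{lemma}\label{lem:balance}
Let $0<\eta\le1$ and $\eta A^\top A\preceq B^\top B\preceq\eta^{-1}A^\top A$. There is a symmetric $T$ with $\eta^{1/4}I\preceq T\preceq\eta^{-1/4}I$ such that $(AT,BT^{-1})$ is balanced.
\end{lemma}
\begin{proof}
The matrices $P=A^\top A$ and $Q=B^\top B$ have the same kernel, on which we let $T$ be the identity. On its orthogonal complement let $S=P^{-1/2}(P^{1/2}QP^{1/2})^{1/2}P^{-1/2}$ and $T=S^{1/2}$. Then $SPS=Q$, that is, $TPT=T^{-1}QT^{-1}$. If $Sx=sx$ with $x\ne0$, then $s^2x^\top Px=x^\top Qx$, so $s^2\in[\eta,\eta^{-1}]$.
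\end{proof}

\section{Proofs from Section~\ref{sec:gd}}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:gd}}]
\textbf{Upper bound.} We move towards a factorization of $\Ms$ that is aligned with $w$ in whitened coordinates. Such a factorization can have very large norm, so we first pad the whitened factors with a few extra rows.

Fix $w\in\cW$ and $\eta\in(0,\frac12]$. Write $\Ms=U_\star V_\star^\top$ with $k$ columns and $\|U_\star\|,\|V_\star\|\le1$. Set
\[
A=\Sigma_a^{1/2}U,\quad B=\Sigma_b^{1/2}V,\qquad \bar A=(A;\sqrt\eta B),\quad\bar B=(B;\sqrt\eta A),
\]
and define the starred versions from $U_\star,V_\star$ in the same way. Computing the four blocks gives
\begin{align*}
\|\bar A\bar B^\top-\bar A_\star\bar B_\star^\top\|^2
&=(1+\eta^2)\cE(w)+\eta\|AA^\top-A_\star A_\star^\top\|^2+\eta\|BB^\top-B_\star B_\star^\top\|^2\\
&\le\tfrac54\cE(w)+C\eta .
\end{align*}
Since $\bar A^\top\bar A=A^\top A+\eta B^\top B$ and $\bar B^\top\bar B=B^\top B+\eta A^\top A$, Lemma~\ref{lem:balance} applies to $(\bar A,\bar B)$, and likewise to $(\bar A_\star,\bar B_\star)$. Call the resulting matrices $T$ and $T_\star$. Let $R$ be given by Lemma~\ref{lem:align} for the two balanced pairs, and put $H=T_\star RT^{-1}$. Then $\|H\|_{\op},\|H^{-1}\|_{\op}\le\eta^{-1/2}$, and
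\[
\|(\bar A-\bar A_\star H)(\bar B-\bar B_\star H^{-\top})^\top\|^2\le\tfrac52\cE(w)+C\eta .
\]
Take $\dot U=U-U_\star H$, $\dot V=V-V_\star H^{-\top}$ and $\Gamma=\dot U\dot V^\top$. The upper left block in the last display is $\Sigma_a^{1/2}\Gamma\Sigma_b^{1/2}$. Thus $\|\Gamma\|_{\cD}^2\le\frac52\cE(w)+C\eta$, while $\|\dot w\|\le C\eta^{-1/2}$.

We have $\dot UV^\top+U\dot V^\top=UV^\top-\Ms+\Gamma$. Substituting this into \eqref{eq:deriv} gives the identity used by \citet{gjz}:
\[
3\cE(w)-\|\Gamma\|_{\cD}^2=2\langle\nabla\Lp(w),\dot w\rangle-\tfrac12\nabla^2\Lp(w)[\dot w,\dot w].
\]
The right side is at most $C\chi(w)/\eta$, so $\cE(w)\le C(\eta+\chi(w)/\eta)$. If $0<\chi(w)\le\frac14$, take $\eta=\sqrt{\chi(w)}$. If $\chi(w)=0$, let $\eta\to0$. If $\chi(w)>\frac14$, use $\cE(w)\le121$.

\textbf{Lower bound.} We use an unbalanced saddle; see \citet{zhang21} for the failure of approximate second-order conditions at unbalanced points. Let $b\equiv1$. In $\R^{k+1}$, let $a=e_i$ with probability $\frac1{2k}$ for each $i\in[k]$, let $a=e_0$ with probability $p\le\frac12$, and let $a=0$ otherwise. Set $\Ms=e_0$ and $y=a^\top\Ms$.

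At $U=k^{-1/2}[e_1,\dots,e_k]$ and $V=0$ we have $\cE(w)=p$, $Z=pe_0$ and $\nabla\Lp(w)=0$. Moreover,
\[
\tfrac12\nabla^2\Lp(w)[\dot w,\dot w]\ge\frac{\|\dot V\|^2}{2k^2}-2p\|\dot U\|\|\dot V\|\ge-2k^2p^2\|\dot U\|^2 .
\]
Hence $\chi(w)\le4k^2p^2$, and $(\alpha,\mu)$-domination with $\alpha>\frac12$ fails for small $p$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:generic}}]
Work on the event of Lemma~\ref{lem:uc}. A second-order stationary point $w\in\cW$ of $\Le^\lambda$ has $\|\nabla\Le(w)\|=2\lambda\|w\|$ and $\nabla^2\Le(w)\succeq-2\lambda I$. So $\chi(w)\le C\lambda$, and Theorem~\ref{thm:gd} applies.

A global minimizer is balanced, since balanced factorizations have the least norm. Write $M=UV^\top$ and $E=M-\Ms$, and compare with a balanced factorization of $\Ms$. As $\|\hZ(\Ms)\|\le2\epsilon_n\le\lambda/2$,
\[
\|E\|_n^2+2\lambda\|M\|_*\le2\lambda+2\langle\hZ(\Ms),E\rangle\le3\lambda+\lambda\|M\|_* .
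\]
Therefore $\|w\|^2=2\|M\|_*\le6$ and $\cE(w)\le3\lambda+16\epsilon_n\le4\lambda$.
\end{proof}

\section{Proofs from Section~\ref{sec:lower}}

We use the parameters
\[
m=\Big\lceil\frac{k}{r-1}\Big\rceil,\quad \gamma=e^{-\pi^2\sqrt m},\quad \tau=\frac{\gamma^3}{56k},\quad s=\frac1{3k^2},\quad\beta=\frac{\gamma}{8kr},\quad\nu=\frac{2}{\pi s^2\beta^2}.
\]
Since $m\le3k/r$ and $K\ge2e$, each of $1/\gamma,1/\tau,1/s,1/\beta,\nu$ lies between $1$ and a fixed power of $K$.

\subsection{Rank Inflation}

Split $[k]$ into $r-1$ nonempty groups of size at most $m$. To the indices $i$ in each group assign, in order, the values $x_i=e^{-1/\sqrt m},e^{-2/\sqrt m},\dots$. These are the nodes of \citet{newman}, and they lie in $[\gamma,1]$. Let $X=\operatorname{diag}(x_1,\dots,x_k)$. Define $G\in\R^{k\times k}$ by
\[
G_{ij}=\frac{2\sqrt{x_ix_j}}{x_i+x_j}\quad\text{if $i,j$ are in the same group},\qquad G_{ij}=0\quad\text{otherwise}.
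\]
For $l\in[r-1]$ let $\omega_l\in\R^k$ have entries $\sqrt{2x_i}$ on group $l$ and zeros elsewhere. Then
\begin{equation}\label{eq:lyap}
XG+GX=\sum_{l=1}^{r-1}\omega_l\omega_l^\top .
\end{equation}

\begin{lemma}\label{lem:cauchy}
$\gamma I\preceq G\preceq kI$.
\end{lemma}
\begin{proof}
Number the indices of a group consecutively. The Fourier transform of the hyperbolic secant gives
\[
G_{jj'}=\sech\Big(\frac{j-j'}{2\sqrt m}\Big)=\sqrt m\int_{\R}e^{\mathrm i(j-j')\xi}\sech(\pi\sqrt m\,\xi)\,d\xi .
\]
For $v$ supported on the group, $v^\top Gv$ is thus the integral of a nonnegative function. Restricting to $[-\pi,\pi]$ and applying Parseval's identity gives $v^\top Gv\ge2\pi\sqrt m\sech(\pi^2\sqrt m)\|v\|^2\ge\gamma\|v\|^2$. The upper bound follows from $\tr G=k$.
\end{proof}

Put $S=X(XG+GX)X$. For $h>0$, an integer $J\ge1$ and a $k\times k$ matrix $P\succeq0$, define
\[
\varphi(x)=\frac{2h}{\pi}\sum_{j=1}^J\frac1{x+h^2j^2},\qquad\Phi(P)=\tr(GP)+\tr\big(S\varphi(P)\big).
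\]
The regularized risk of the visible block will reduce to $\Phi$. Although $S$ has rank $r-1$, all near-minimizers of $\Phi$ have full rank.

\begin{lemma}\label{lem:inflate}
Suppose that $h\le\tau^2$ and $hJ\ge1/\tau$. If $P\succeq0$ and $\Phi(P)\le(1+3\tau)\Phi(X^2)$, then $P\succeq\frac{\gamma^2}{8}I$.
\end{lemma}
\begin{proof}
Comparing the sum with $\int_0^\infty(x+h^2u^2)^{-1}du=\pi/(2h\sqrt x)$ gives, for $x>0$,
\begin{equation}\label{eq:phi}
x^{-1/2}-\frac hx-\frac1{hJ}\le\varphi(x)\le x^{-1/2}.
\end{equation}
Let $t_0=\tr(GX^2)\le k$. The upper bound in \eqref{eq:phi} yields $\Phi(X^2)\le t_0+\tr(SX^{-1})=3t_0$. Hence $\Phi(P)\le3t_0+9k\tau$.

Let $Y=(P+\tau I)^{1/2}$. For $x\ge0$ we have $\varphi(x)\ge\varphi(x+\tau)\ge(x+\tau)^{-1/2}-2\tau$. Since $\tr G=k$ and $\tr S=2\sum_ix_i^3\le2k$,
\[
\Phi(P)\ge\tr(GY^2)+\tr(SY^{-1})-5k\tau .
\]
From $(X-Y)Y^{-1}(X-Y)\succeq0$ we get $XY^{-1}X\succeq2X-Y$. By \eqref{eq:lyap}, $XG+GX\succeq0$. Therefore
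\[
\tr(GY^2)+\tr(SY^{-1})\ge\tr(GY^2)+\tr\big((XG+GX)(2X-Y)\big)=3t_0+\tr\big(G(Y-X)^2\big).
\]
Together these bounds give $\gamma\|Y-X\|^2\le14k\tau=\gamma^3/4$. As $X\succeq\gamma I$, we obtain $Y\succeq\frac\gamma2I$, and so $P\succeq(\frac{\gamma^2}4-\tau)I\succeq\frac{\gamma^2}8I$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{The distribution.} Set
\[
J=\Big\lceil\frac{12\,n^{1/4}}{\tau}\Big\rceil\le\frac{13\,n^{1/4}}{\tau},\qquad p=\frac{\tau}{100\sqrt\nu}\,n^{-1/4}.
\]
The vector $a$ lies in $\R^k\oplus\R^{n+1}$, with orthonormal bases $e_1,\dots,e_k$ and $f_0,\dots,f_n$. The vector $b$ lies in a space with orthonormal basis $g_0$ and $g_{l,j}$, where $l\in[r-1]$ and $j\in[J]$. Independently, draw
\[
a=\begin{cases}\sqrt\gamma\,G^{-1/2}e_i&\text{w.p. }\frac1{2k}\text{ for each }i\in[k],\\ f_0&\text{w.p. }p,\\ f_i&\text{w.p. }\frac1{4n}\text{ for each }i\in[n],\end{cases}
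\qquad
b=\begin{cases}g_{l,j}&\text{w.p. }\frac1{4rj^2},\\ g_0&\text{w.p. }\frac12,\end{cases}
\]
and put the remaining mass of each vector at zero. We call the values $\sqrt\gamma G^{-1/2}e_i$ and $g_{l,j}$ \emph{visible}, and we call a value of the pair $(a,b)$ a \emph{cell}. The target is
\[
\Ms=M_1+\tfrac12f_0g_0^\top,\qquad M_1=\frac s{\sqrt J}\sum_{l,j}G^{1/2}X\omega_l\,g_{l,j}^\top .
\]
On the \emph{noise cells} $(f_i,g_0)$, $i\in[n]$, the label is a uniform random sign. Elsewhere $y=a^\top\Ms b$.

The matrix $M_1$ has rank at most $r-1$, and $\|M_1\|_*\le s\sqrt k\sum_l\|\omega_l\|\le\sqrt2\,sk^{3/2}\le\frac12$. Lemma~\ref{lem:cauchy} gives $\|a\|\le1$. So Assumption~\ref{ass} holds.

\paragraph{The good event.} Let $z=\frac1n\sum_{t:\,b_t=g_0}y_ta_t$. This vector lies in the span of $f_0,\dots,f_n$ and has mean $\frac p4f_0$. Consider the following events, none of which involves $\lambda$.
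\begin{enumerate}
\item[(E1)] Each cell with $a$ visible and $b\ne0$ has empirical frequency within a factor $1\pm\tau$ of its probability.
\item[(E2)] $\|z-\frac p4f_0\|\le5/\sqrt n$.
\item[(E3)] At least $n/16$ noise cells are sampled exactly once.
\end{enumerate}
By Chernoff's bound, (E1) fails with probability at most $2krJ\exp(-\tau^2n/(24krJ^2))$. This is below $0.01$ for $n\ge K^C$, because $n/J^2\ge\tau^2\sqrt n/169$. By Chebyshev's inequality, (E2) fails with probability at most $0.04$. The count in (E3) has mean $\frac n8(1-\frac1{8n})^{n-1}\ge\frac{7n}{64}$, and changing one example changes it by at most $2$. By McDiarmid's inequality, (E3) fails with probability below $0.01$.

From now on assume all three events. For $n\ge K^C$, (E2) implies $\|z\|\le p$.

\paragraph{The candidate minimizer.} Fix $\lambda\ge1/(128\sqrt n)$. Write $U=(U_1;U_2)$ according to the decomposition $\R^k\oplus\R^{n+1}$, so that $U_1$ is a square matrix. Write $V=(V_1;v_0^\top)$, where $v_0^\top$ is the row indexed by $g_0$ and $V_1$ has rows $v_{l,j}^\top$.

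Let $\widehat F(U_1,V_1)$ be the contribution to $\Le$ of the examples in which both $a$ and $b$ are visible, plus $\lambda(\|U_1\|^2+\|V_1\|^2)$. This function is coercive. Let $(\widehat U_1,\widehat V_1)$ be a global minimizer, and extend it to a parameter $\widehat w$ by setting $U_2=0$ and $v_0=0$.

A balanced factorization of $M_1$ fits these examples exactly, so $\|\widehat w\|^2\le2\|M_1\|_*\le1$. On the cell $(f_0,g_0)$, which has probability $p/2$, the parameter $\widehat w$ predicts $0$ instead of $\frac12$. Thus
\[
\cE(\widehat w)\ge p/8\ge K^{-C}n^{-1/4}.
\]
It remains to show that $\widehat w$ is a local minimizer of $\Le^\lambda$.

For any $w$, compare $\Le^\lambda(w)$ with $\Le^\lambda(\widehat w)$ term by term. The part $\widehat F$ is minimal at $\widehat w$. Examples in the cells $(f_i,g_{l,j})$, and examples with $a=0$ or $b=0$, have zero loss at $\widehat w$. For the examples with $b=g_0$, expand the square and keep only those quadratic terms in which $a$ is visible. Each such cell has probability $\frac1{4k}$, so by (E1),
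\begin{equation}\label{eq:local}
\Le^\lambda(w)-\Le^\lambda(\widehat w)\ \ge\ \frac\gamma{8k}\|G^{-1/2}U_1v_0\|^2-2p\|U_2\|\|v_0\|+\lambda\|U_2\|^2+\lambda\|v_0\|^2 .
\end{equation}
If $\lambda\ge n^{-1/4}$, then $\lambda\ge p$ and the right side is nonnegative. We may therefore assume $\lambda\le n^{-1/4}$.

\paragraph{All columns are occupied.} The expectation of $\widehat F$ is
\[
F(U_1,V_1)=\lambda\|U_1\|^2+\sum_{l,j}\Big(\frac\beta{j^2}\Big\|G^{-1/2}U_1v_{l,j}-\frac s{\sqrt J}X\omega_l\Big\|^2+\lambda\|v_{l,j}\|^2\Big),
\]
and (E1) gives $(1-\tau)F\le\widehat F\le(1+\tau)F$ everywhere. As in \citet{aep}, we eliminate $V_1$ by the ridge regression formula
\[
\min_v\big\{\rho\|Av-u\|^2+\lambda\|v\|^2\big\}=\lambda\,u^\top\big(AA^\top+\tfrac\lambda\rho I\big)^{-1}u .
\]
Define
\[
h=(\nu J\lambda^2)^{1/3},\qquad\theta=\frac{\lambda}{\beta h^2},\qquad P(U_1)=\frac1\theta\,G^{-1/2}U_1U_1^\top G^{-1/2}.
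\]
These choices give $s^2/(J\theta^2)=2h/\pi$. By \eqref{eq:lyap}, $\sum_lX\omega_l\omega_l^\top X=S$. Hence, with $P=P(U_1)$,
\[
\min_{V_1}F(U_1,V_1)=\lambda\theta\tr(GP)+\frac{\lambda s^2}{J\theta}\sum_{j=1}^J\tr\big(S(P+h^2j^2I)^{-1}\big)=\lambda\theta\,\Phi(P).
\]
The value $P=X^2$ is attained at $U_1=\sqrt\theta\,G^{1/2}X$. Since $(\widehat U_1,\widehat V_1)$ minimizes $\widehat F$,
\[
\Phi(P(\widehat U_1))\le\frac{1+\tau}{1-\tau}\,\Phi(X^2)\le(1+3\tau)\Phi(X^2).
\]
The hypotheses of Lemma~\ref{lem:inflate} hold throughout the range $\frac1{128\sqrt n}\le\lambda\le n^{-1/4}$. Indeed, for $n\ge K^C$,
\[
(hJ)^3=\nu J^4\lambda^2\ge\frac{12^4}{128^2\,\tau^4}\ge\tau^{-3},\qquad h^3\le\frac{13\nu}{\tau}\,n^{-1/4}\le\tau^6 .
\]
We conclude that $P(\widehat U_1)\succeq\frac{\gamma^2}8I$.

\paragraph{Local minimality.} For $w$ near $\widehat w$ we still have $P(U_1)\succeq\frac{\gamma^2}{16}I$. The matrix $G^{-1/2}U_1$ is square, so its smallest singular value is at least $\gamma\sqrt\theta/4$. The first term on the right of \eqref{eq:local} is then at least $\frac{\gamma^3\theta}{128k}\|v_0\|^2\ge\frac{\tau\theta}3\|v_0\|^2$. Furthermore,
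\[
\lambda\theta\ge\frac{\lambda^2}{h^2}=\Big(\frac\lambda{\nu J}\Big)^{2/3}\ge\Big(\frac\tau{1664\,\nu}\Big)^{2/3}n^{-1/2}\ge\frac{\tau}{1664\,\nu}\,n^{-1/2},
\]
which gives $\lambda\tau\theta/3\ge p^2$. By the AM--GM inequality, $\frac{\tau\theta}3\|v_0\|^2+\lambda\|U_2\|^2\ge2p\|U_2\|\|v_0\|$. So the right side of \eqref{eq:local} is nonnegative near $\widehat w$. This proves the first statement.

\paragraph{Small weight decay.} Let $0<\lambda\le1/(128\sqrt n)$, and regard $\Le$ as a function of $M=UV^\top$. Let $\mathcal I$ index the examples that are alone in their noise cell, and put
\[
M'=\Ms+\sum_{t\in\mathcal I}y_ta_tg_0^\top .
\]
This matrix differs from $M_1$ in one column, so its rank is at most $r$. Also $\|M'\|_*\le2\sqrt n$, so a balanced factorization of $M'$ pays a penalty of at most $\frac1{32}$. By (E3), $\Le(M')\le\Le(\Ms)-\frac1{16}$. Any global minimizer of $\Le^\lambda$ therefore has $\Le(M)\le\Le(\Ms)-\frac1{32}$.

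Let $z'$ be the projection of $z$ onto the span of $f_1,\dots,f_n$. By (E2), $\|z'\|\le5/\sqrt n$. The residuals of $\Ms$ vanish outside the noise cells, so convexity gives $\Le(M)\ge\Le(\Ms)-2\langle z',Mg_0\rangle$. Thus $\langle z',Mg_0\rangle\ge\frac1{64}$, and
\[
\cE(w)\ge\frac1{8n}\sum_{i=1}^n(f_i^\top Mg_0)^2\ge\frac1{8n\cdot64^2\|z'\|^2}\ge\frac1{8\cdot320^2}.
\]
This proves the second statement. \qed

\section{Proofs from Section~\ref{sec:upper}}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:jordan}}]
We apply the alternating direction argument for Lyapunov equations \citep{penzl,bt} to a matrix inequality. By hypothesis, $PQ+QP$ has at most $r$ positive eigenvalues. For $s>0$ let $C_s=(P-sI)(P+sI)^{-1}$. Then
\[
Q-C_sQC_s=2s\,(P+sI)^{-1}(PQ+QP)(P+sI)^{-1},
\]
so $Q\preceq C_sQC_s+N_s$ for some $N_s\succeq0$ of rank at most $r$.

Let $\ell=1+\lfloor\log_2\kappa\rfloor$. Iterate this inequality, using each of the shifts $s=\eta,2\eta,\dots,2^{\ell-1}\eta$ exactly $\ell$ times. We obtain $Q\preceq\Pi Q\Pi+N$, where $\Pi$ is the product of the commuting matrices $C_s$ and $N$ has rank at most $r\ell^2$.

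Each eigenvalue $t$ of $P$ lies in $[s,2s)$ for one of the shifts, and for that shift $|t-s|/(t+s)\le\frac13$. For the other shifts this ratio is at most $1$. Hence $\|\Pi\|_{\op}\le3^{-\ell}$. If $k>r\ell^2$, a unit vector $x\in\ker N$ would satisfy $\eta\le x^\top Qx\le9^{-\ell}\kappa\eta<\eta$, which is impossible.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
Work on the event of Lemma~\ref{lem:uc}, so that $\|\hZ-Z\|_{\op}\le\lambda/2$ on $\cW$. Let $w\in\cW$ be second-order stationary, and write $M=UV^\top$. The first-order conditions are
\begin{equation}\label{eq:foc}
\hZ V=\lambda U,\qquad\hZ^\top U=\lambda V .
\end{equation}
They imply $U^\top U=V^\top V=:D$, so $\tr D=\|M\|_*\le10$. They also imply that for every $x\in\R^k$,
\begin{equation}\label{eq:robust}
x^\top U^\top ZVx\ge\tfrac\lambda2\,x^\top Dx,\qquad\|ZVx\|,\ \|Z^\top Ux\|\le\tfrac{3\lambda}2\sqrt{x^\top Dx}.
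\end{equation}
Put $\zeta=\langle Z,\Ms\rangle$. Since $\cE(w)=\langle Z,\Ms-M\rangle$ and $\langle Z,M\rangle=\tr(U^\top ZV)$,
\begin{equation}\label{eq:zeta}
\cE(w)+\tfrac\lambda2\|M\|_*\le\zeta .
\end{equation}

\textbf{Case 1: $\lambda_{\min}(D)\le\lambda$.} We claim that $\sigma:=\|\hZ\|_{\op}\le3\lambda$, and we may assume $\sigma>\lambda$. Take a unit vector $x$ with $x^\top Dx\le\lambda$, and unit vectors $u,v$ with $\hZ v=\sigma u$ and $\hZ^\top u=\sigma v$. In the direction $\dot w=(ux^\top,vx^\top)$,
\[
0\le\tfrac12\nabla^2\Le^\lambda(w)[\dot w,\dot w]=\|u(Vx)^\top+(Ux)v^\top\|_n^2-2\sigma+2\lambda\le6\lambda-2\sigma ,
\]
which proves the claim. Thus $\zeta\le\|Z\|_{\op}\le\frac72\lambda$, and \eqref{eq:zeta} gives \eqref{eq:oracle}.

\textbf{Case 2: $\lambda_{\min}(D)>\lambda$ and $k>r\log_2^2(2+100/\lambda)$.} We show that this case cannot occur. Let $P=U^\top\Sigma_aU$ and $Q=V^\top\Sigma_bV$, so that $0\preceq P,Q\preceq D\preceq10I$. We have
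\[
U^\top ZV=U^\top\Sigma_a\Ms\Sigma_bV-PQ .
\]
The kernel of $\Ms\Sigma_bV$ has codimension at most $r$. For $x$ in this kernel, \eqref{eq:robust} gives $\langle Px,Qx\rangle\le-\frac\lambda2x^\top Dx$. Take $\eta=\lambda/5$. Since $\lambda\|x\|^2\le x^\top Dx$,
\[
\langle(P+\eta I)x,(Q+\eta I)x\rangle\le\Big(-\frac12+\frac25+\frac1{25}\Big)\lambda\,x^\top Dx\le0 .
\]
Lemma~\ref{lem:jordan}, applied to $P+\eta I$ and $Q+\eta I$ with $\kappa=1+50/\lambda$, contradicts the assumption on $k$.

\textbf{Case 3: $\lambda_{\min}(D)>\lambda$ and $r=1$.} Write $\Ms=u_\star v_\star^\top$ with $\|u_\star\|,\|v_\star\|\le1$. Let $\bar U=[U,u_\star]$, $\bar V=[V,v_\star]$ and $\Lambda=\operatorname{diag}(-I_k,1)$, so that $\Ms-M=\bar U\Lambda\bar V^\top$. The matrix
\[
\bar U^\top Z\bar V\Lambda=(\bar U^\top\Sigma_a\bar U)\,(\Lambda\bar V^\top\Sigma_b\bar V\Lambda)
\]
is a product of two positive semidefinite matrices. Its $k+1\ge2$ eigenvalues are therefore real and nonnegative, and their sum is $\langle Z,\Ms-M\rangle=\cE(w)$. Choose an eigenvalue $t\in[0,\cE(w)/2]$ and a real eigenvector $(x,s)\in\R^k\times\R$. Then
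\[
tx=sU^\top Zv_\star-U^\top ZVx,\qquad ts=s\zeta-u_\star^\top ZVx .
\]
Let $\rho=\sqrt{x^\top Dx}$. Taking the inner product of the first equation with $x$ and using \eqref{eq:robust} gives $\frac\lambda2\rho^2\le\frac{3\lambda}2|s|\rho$. So $\rho\le3|s|$. In particular $s\ne0$, because $D$ is positive definite. The second equation gives $|\zeta-t|\,|s|\le\frac{3\lambda}2\rho\le\frac{9\lambda}2|s|$. Hence $\zeta\le\frac12\cE(w)+\frac92\lambda$, and \eqref{eq:zeta} gives \eqref{eq:oracle}.

\textbf{Constrained minimizers.} Suppose that $w$ is a local minimizer over $\cW$ with $\|w\|^2=20$. By the Lagrange conditions, there is $\lambda'\ge\lambda$ such that $\nabla\Le^{\lambda'}(w)=0$ and $\nabla^2\Le^{\lambda'}(w)$ is positive semidefinite on $w^\perp$. The hypotheses of the theorem remain true with $\lambda'$ in place of $\lambda$.

The argument above used the Hessian only in Case 1, in one direction, and only when $\sigma>\lambda'$. In that situation \eqref{eq:foc} gives $\lambda'U^\top u=\sigma V^\top v$ and $\lambda'V^\top v=\sigma U^\top u$. So $U^\top u=V^\top v=0$, and the direction lies in $w^\perp$. Thus \eqref{eq:oracle} holds with $\lambda'$, which forces $\|M\|_*\le9$. This contradicts $\|M\|_*=\|w\|^2/2=10$.
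\end{proof}

\end{document}
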